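# Copulas of Individually Markov Diffusions Cannot Concentrate on Scattered Sets

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We ask how much dependence the dynamic $n$-copula of Galichon and Crane can express when all its drifts, volatilities and correlations are free. We assume that the diffusions are individually Markov, have Lipschitz coefficients, start from a point, and have continuous marginal distributions at maturity. We prove an inequality of optimal order for the copula at maturity, with a constant that depends only on $n$.

It follows that cubes of side $\varepsilon$ whose centres are $\delta$ apart carry total probability $O(\varepsilon/\delta)$, and that a Baire-typical copula is singular to every limit of mixtures of such models. If the cells of a fine grid are marked independently with probability $p$, then with high probability the best models, with time dependent coefficients allowed, give the marked cells a mass of exact order $p^{1/n}$.

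## 2 Introduction and motivation

Crane [2] derived an evolution equation for the copula of $n$ correlated diffusions. It takes a simple form when the diffusions are *individually Markov*, meaning that the drift and volatility of each component do not involve the other components. It is natural to ask what this assumption costs. The model keeps $2n$ free functions and a free correlation structure, and the copula ignores the marginal distributions. One might therefore expect that every copula can still be approximated at maturity. This is far from true. Below we

**(a)** prove an inequality which holds for every choice of the coefficients, and

**(b)** use it to find, up to constants, how much probability the model can place on separated targets and on random targets.

The results bear on two uses of the model.

- *Basket derivatives.* Consider a digital contract which pays when the quantiles of the assets finish near one of a list of well separated scenarios. Corollary 3.2 bounds its price in all local volatility models of the above kind at once, whatever the correlation process.
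- *Calibration.* A poor fit is often treated by mixing several models. Theorem 3.3 shows that mixtures, and their limits, give no mass at all to a set which carries a typical copula.

### 2.1 Notation and Definitions

Throughout, $n\ge2$. We identify an $n$-copula with the corresponding probability measure on $[0,1]^n$, whose marginals are uniform. Uniform convergence of copulas is then weak convergence of measures. Boundaries of boxes are null for every copula and will be ignored. We write $|A|$ for Lebesgue measure and $\Phi$ for the standard normal distribution function. For subsets of the line, $A<A'$ means that every point of $A$ is smaller than every point of $A'$.

**Definition 2.1.** *Diffusion copula.* Let each of $B_1,\dots,B_n$ be a Brownian motion with respect to one common filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions. Nothing is assumed about their correlations. Let

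$$dX_i(t)=\mu_i(t,X_i(t))\,dt+\sigma_i(t,X_i(t))\,dB_i(t),\qquad X_i(0)=x_i\in\mathbb R. \tag{1}$$

The coefficients are Borel, and are Lipschitz and of linear growth in space, uniformly in time. Suppose that at a maturity $T>0$ each $X_i(T)$ has a continuous distribution function $F_i$, and put $U_i=F_i(X_i(T))$. The law of $U=(U_1,\dots,U_n)$ is called a diffusion copula.

We denote the set of all diffusion copulas by $\mathcal D_n$ and its closed convex hull by $\mathcal M_n$.

**Definition 2.2.** *Grid and concentration.* A grid divides the $i$-th axis $[0,1]$ into $N_i$ intervals of positive length, called *strips*. A *cell* is a product of one strip from each axis. The *width* of a Borel product set $A=A_1\times\dots\times A_n$ is $w(A)=\max_i|A_i|$. The concentration of a copula $C$ in a cell $Q$ is

$$\gamma_C(Q)=\sup\Big\{\frac{C(A)}{w(A)}:\ A\subset Q\text{ a Borel product set},\ w(A)>0\Big\}.$$

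Uniformity of the marginals gives $\gamma_C(Q)\le1$.

**Definition 2.3.** *Mutual complete dependence.* A copula is mutually completely dependent if a random vector with that law is almost surely a Borel function of any one of its coordinates.

### 2.2 Model of Galichon and Crane

The bivariate model is due to Galichon and is reviewed in [2], where it is extended to $n$ dimensions. In the individually Markov case the copula satisfies

$$\nabla_tC=\frac12\sum_{i,j=1}^n\rho_{ij}\,\sigma_i\sigma_j\,f_if_j\,\nabla_{u_i,u_j}C. \tag{2}$$

Here $f_i$ is the density of $X_i(t)$, the function $\rho_{ij}(x_i,x_j)$ is the local correlation, and all coefficients are evaluated at the marginal quantiles.

Definition 2.1 contains this model. It also allows time dependent coefficients, and correlations which are stochastic or path dependent. Every upper bound below therefore applies to the individually Markov model of [2].

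### 2.3 Admissible copulas of Jaworski and Krzywda, Bosc and Deschatre

The closest earlier work prescribes the marginal processes and asks which copulas are compatible with them. Jaworski and Krzywda [7] obtained conditions for self-similar pairs of Brownian motions, essentially by solving (2) for $\rho_{12}$ and requiring $|\rho_{12}|\le1$. Bosc [1] treated more general diffusions. Deschatre [4] constructed asymmetric admissible copulas for Brownian motions and found the range of the tail probabilities of their difference. More recently, Kay [9, Appendix A] showed that driftless local correlation models cannot reproduce all arbitrage-free basket prices.

In these results the marginal laws are part of the data. A copula which is excluded for one choice of marginals may be admissible for another. We know of no earlier restriction on the copula alone which holds for all marginal dynamics.

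### 2.4 Inequality of Karlin and McGregor

Let $P_t(x,\cdot)$ be the law at time $T$ of the solution of one of the equations (1), started from $x$ at time $t$. The following is the two-particle case of the theorem of Karlin and McGregor [8]. We recall their argument because our coefficients depend on time.

**Lemma 2.4.** For $x\le y$ and Borel sets $E<E'$,

$$P_t(x,E')\,P_t(y,E)\le P_t(x,E)\,P_t(y,E').$$

**Proof.** Run independent solutions $Y$ and $Y'$ from $x$ and $y$, and let $\tau$ be their first meeting time. If $Y(T)\in E'$ and $Y'(T)\in E$, then $\tau\le T$ by continuity. On $\{\tau\le T\}$ the terminal values are exchangeable, by the strong Markov property. The left side therefore equals $\Pr\{Y(T)\in E,\ Y'(T)\in E',\ \tau\le T\}$, which is at most the right side. $\square$

## 3 $n$-dimensional Concentration Inequality

Put $K_n=132\cdot3^n$.

**Theorem 3.1.** For every $C\in\mathcal M_n$ and every grid,

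$$\sum_Q\gamma_C(Q)\le K_n\,(N_1+\dots+N_n). \tag{3}$$

In particular, if $Z$ is a union of boxes of width at most $\varepsilon$, each lying in a different cell, then

$$C(Z)\le K_n\,\varepsilon\,(N_1+\dots+N_n). \tag{4}$$

To interpret (3), take $N$ equal strips on each axis. Choosing $A=Q$ shows that the sum is at least $N$ for every copula, so the order in (3) is optimal.

For a general copula the sum can be as large as $N^n$. To see this, let $d_1,\dots,d_n$ be independent uniform digits in base $N$. Let the expansion of $U_i$ begin with $d_i,\dots,d_n,d_1,\dots,d_{i-1}$ and continue with fresh uniform digits. Every cell then contains a cube whose side and mass both equal $N^{-n}$.

The drop from $N^n$ to $O(N)$ resembles the theorem of Marcus and Tardos [10], that an $N\times N$ zero-one matrix avoiding a fixed permutation pattern has $O(N)$ ones. That theorem is not used here.

**Proof.** If $U_i$ is to finish in a given subset of a strip, the conditional likelihood of that subset must at some time rise well above the likelihood at the two ends of the strip. We will declare the strip active when this happens. The rule for deactivation is chosen so that at most three strips per axis are active at once, while the activations on an axis have total expected weight $O(N_i)$.

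*Step 1. Reductions.* Fix a Borel product set $A_Q=\prod_iA_{Q,i}\subset Q$ of positive width in each cell. We must bound $\sum_QC(A_Q)/w(A_Q)$.

This sum is affine in $C$. It is also continuous in $C$. Indeed, each side can be approximated by a finite union of intervals, and this changes $C(A_Q)$ by at most the total measure of the symmetric differences, uniformly in $C$. Hence it suffices to treat a dense subset of $\mathcal D_n$.

Prolong a given model to $[0,T+1]$ by taking $\mu_i=0$ and $\sigma_i=\eta>0$ after time $T$. As $\eta\to0$, the terminal values converge almost surely to $X_i(T)$. Their distribution functions converge uniformly, because $F_i$ is continuous. So the copulas converge. After renaming the maturity, we may assume that each $X_i$ has zero drift and constant positive volatility on $[T-1,T]$.

Finally, surround the endpoints of the strips by small disjoint closed subintervals of $[0,1]$ of positive length, called *markers*. Remove the markers from all the sets $A_{Q,i}$. This does not increase widths, and the loss of mass tends to zero as the markers shrink. We may thus assume that the sets avoid the markers. We discard any $A_Q$ with a side of measure zero.

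*Step 2. Likelihood martingales.* In Steps 2 to 4 we fix one coordinate and omit the index $i$. For a Borel set $A\subset[0,1]$ with $|A|>0$, define

$$q_A(t,x)=\frac{P_t(x,F^{-1}(A))}{|A|},\qquad 0\le t<T.$$

For $t\ge T-1$, this is a multiple of a Gaussian convolution of the indicator of a set of positive measure. For earlier $t$, it is the expectation of $q_A(T-1,\cdot)$ along a solution which depends continuously in $L^2$ on $(t,x)$. Thus $q_A$ is bounded, continuous and strictly positive.

Since the component is individually Markov,

$$q_A(t,X(t))=\frac{\Pr\{U\in A\mid\mathcal F_t\}}{|A|}. \tag{5}$$

This is a bounded continuous martingale in the common filtration. It starts at $1$ and tends almost surely to $\mathbf 1_A(U)/|A|$ as $t\uparrow T$. If $\nu_t$ is the law of $X(t)$, then $\int q_A(t,y)\,\nu_t(dy)=1$. Lemma 2.4 gives

$$q_{A'}(t,x)\,q_A(t,y)\le q_A(t,x)\,q_{A'}(t,y)\qquad(x\le y,\ A<A'). \tag{6}$$

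Let $R_0<\dots<R_N$ be the markers. The finitely many chosen sides $A$ which lie in strip $j$ satisfy $R_{j-1}<A<R_j$. Put

$$\phi_l=q_{R_l},\qquad \psi_j=\phi_{j-1}+\phi_j,\qquad g_j=\max_{A\text{ in strip }j}q_A,$$

with $g_j=0$ if there is no such side. When only a time argument is shown, these functions are evaluated at $(t,X(t))$.

The overlap

$$\omega_j(t)=\mathbb E\min\{\phi_{j-1}(t),\phi_j(t)\}$$

is continuous and nonincreasing. It starts at $1$ and tends to $0$ as $t\uparrow T$. Let $t_j\in(0,T)$ be the first time at which it equals $1/32$, and call strip $j$ *resolved* at times $t\ge t_j$. The times $t_j$ are deterministic.

At time $t$, let $j^-<j$ and $j^+>j$ be the nearest resolved strips on the two sides of $j$. Define

$$\chi_j=\phi_{j^--1}+\phi_{j^+},$$

omitting a term when the corresponding neighbour does not exist. The process $\chi_j(t)$ is right-continuous. On any time interval where the neighbours do not change, it coincides with a bounded nonnegative martingale.

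*Step 3. Four pointwise inequalities.* Fix $t<T$ and $x\in\mathbb R$. We claim that there is an index $m\in\{0,\dots,N+1\}$ such that, at $(t,x)$, the following hold for every strip $j$.

1. If $t\le t_j$, then $g_j\le32\psi_j$.
2. If $j\ne m$, then $g_j\le2\psi_j$.
3. If $j=m$, then $\chi_j\le2\psi_j$.
4. If a resolved strip lies strictly between $j$ and $m$, then $\chi_j\ge4\psi_j$.

We suppress $t$ in this step. For $R_{j-1}<A<R_j$, inequality (6) gives

$$q_A(x)\phi_{j-1}(y)\le\phi_{j-1}(x)q_A(y)\quad(y\ge x),\qquad q_A(x)\phi_j(y)\le\phi_j(x)q_A(y)\quad(y<x).$$

So $q_A(x)\min\{\phi_{j-1}(y),\phi_j(y)\}\le\psi_j(x)q_A(y)$ for all $y$. Integration against $\nu_t$ gives $\omega_j\,q_A(x)\le\psi_j(x)$. This proves item 1.

Next put $\pi_l=\int_{y<x}\phi_l(y)\,\nu_t(dy)$. Integrating (6) over pairs of points $y<x\le y'$ gives $\pi_{l+1}(1-\pi_l)\le\pi_l(1-\pi_{l+1})$. Hence $\pi_l$ is nonincreasing in $l$. Choose $m$ so that $\pi_l\ge1/2$ exactly when $l<m$.

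Suppose that $l<m$ and $A<R_l$, and set $\kappa=q_A(x)/\phi_l(x)$. By (6),

$$\kappa\,\phi_l(y)\le q_A(y)\qquad(y<x).$$

Integrating over $y<x$ gives $\kappa\le2$. When $A=R_{l-1}$, the same inequality gives $\min\{\kappa,1\}\,\phi_l(y)\le\min\{\phi_{l-1}(y),\phi_l(y)\}$ for $y<x$, and so $\min\{\kappa,1\}\le2\omega_l$. Consequently, at $x$ and for $l<m$,

$$q_A\le2\phi_l\ \text{ if }A<R_l,\qquad \phi_{l-1}\le\phi_l/16\ \text{ if strip }l\text{ is resolved}. \tag{7}$$

Integrating over $y\ge x$ instead gives, for $l\ge m$,

$$q_A\le2\phi_l\ \text{ if }A>R_l,\qquad \phi_{l+1}\le\phi_l/16\ \text{ if strip }l+1\text{ is resolved}. \tag{8}$$

Item 2 follows from (7) with $l=j$ when $j<m$, and from (8) with $l=j-1$ when $j>m$. If $j=m$, then $\phi_{j^--1}\le2\phi_{j-1}$ and $\phi_{j^+}\le2\phi_j$, which gives item 3.

For item 4, suppose first that $j<j^+<m$. Then (7) gives

$$\psi_j\le4\phi_{j^+-1}\le\phi_{j^+}/4\le\chi_j/4.$$

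If $m<j^-<j$, then (8) gives $\psi_j\le4\phi_{j^-}\le\phi_{j^--1}/4\le\chi_j/4$. The claim is proved.

*Step 4. Active strips.* For each strip $j$ set $\beta_{j,0}=0$, and for $r\ge1$ define the stopping times

$$\begin{aligned}
\alpha_{j,r}&=\inf\{t\in[\beta_{j,r-1},T):\ g_j(t)\ge33\psi_j(t)\},\\
\beta_{j,r}&=\inf\{t\in[\alpha_{j,r},T):\ \chi_j(t)\ge4\psi_j(t)\},
\end{aligned}$$

with $\inf\emptyset=\infty$. The strip is *active* at a time $t<T$ if $t$ lies in some interval $[\alpha_{j,r},\beta_{j,r})$.

At a finite time $\beta_{j,r}$ with $r\ge1$, right-continuity gives $\chi_j\ge4\psi_j>2\psi_j$. By items 3 and 2, $g_j\le2\psi_j$ at that time. The last inequality also holds at time $0$. Since $g_j/\psi_j$ is continuous on $[0,T)$, the activation times cannot accumulate before $T$, and the ratio equals $33$ at each of them. Items 2 and 3 then give

$$g_j(\alpha_{j,r})=33\psi_j(\alpha_{j,r}),\qquad \chi_j(\alpha_{j,r})\le2\psi_j(\alpha_{j,r})\qquad\text{on }\{\alpha_{j,r}<T\}. \tag{9}$$

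We need three properties.

**(A)** Strip $j$ is active whenever $g_j(t)\ge33\psi_j(t)$.

**(B)** At most three strips are active at any time.

**(C)** $\displaystyle\sum_{j=1}^N\sum_{r\ge1}\mathbb E\big[g_j(\alpha_{j,r});\ \alpha_{j,r}<T\big]\le396N.$

Property (A) follows from the definition. For (B), an active strip is resolved, by item 1, and satisfies $\chi_j<4\psi_j$. By item 4, no resolved strip lies strictly between it and $m$. It is therefore strip $m$ or the nearest resolved strip on one side of $m$.

To prove (C), divide $[t_j,T)$ into *epochs*, the maximal intervals $[s,s')$ on which the neighbours $j^-,j^+$ are constant. At the moment a strip is resolved, it becomes the neighbour of at most two resolved strips. Hence there are at most $3N$ epochs in total over all $j$.

Fix $j$ and one of its epochs $[s,s')$. Write $\psi=\psi_j$, and let $\chi$ be the martingale which agrees with $\chi_j$ on this epoch. Let $a_1,a_2,\dots$ be the successive activation times of strip $j$ which are at least $s$, and let $b_r$ be the deactivation time following $a_r$. Optional stopping and (9) give

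$$\begin{aligned}
\mathbb E[\psi(a_{r+1});\,a_{r+1}<s']
&\le\mathbb E[\psi(b_r);\,b_r<s']\\
&\le\tfrac14\,\mathbb E[\chi(b_r);\,b_r<s']\\
&\le\tfrac14\,\mathbb E[\chi(a_r);\,a_r<s']\\
&\le\tfrac12\,\mathbb E[\psi(a_r);\,a_r<s'].
\end{aligned}$$

This is the upcrossing argument of Dubins [5], applied to the ratio $\chi/\psi$. The term with $r=1$ is at most $\psi(0)=2$, so $\sum_r\mathbb E[\psi(a_r);\,a_r<s']\le4$. Every activation falls in an epoch, by item 1. By (9), the sum in (C) is therefore at most $33\cdot4\cdot3N=396N$.

*Step 5. Combining the coordinates.* Restore the coordinate index as a superscript. Let $Q$ be the product of the strips $j_1,\dots,j_n$. On the event $\{U\in A_Q\}$, almost surely, for every $i$,

$$q^i_{A_{Q,i}}(t)\to1/|A_{Q,i}|\quad\text{and}\quad\psi^i_{j_i}(t)\to0\qquad\text{as }t\uparrow T.$$

By (A), all $n$ strips of $Q$ are active together at some time before $T$. Consider the starting times of their current active periods. At the latest of these, one strip is being activated and all $n$ are active. Hence, up to a null set, $\{U\in A_Q\}$ is covered by the events

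$$E_Q^{i,r}=\{\alpha^i_{j_i,r}<T\text{ and all strips of }Q\text{ are active at time }\alpha^i_{j_i,r}\}.$$

The event $E_Q^{i,r}$ is measurable at the stopping time $\alpha^i_{j_i,r}$. By (5) and optional stopping,

$$C(A_Q)\le\sum_{i,r}\Pr\big(E_Q^{i,r}\cap\{U_i\in A_{Q,i}\}\big)\le w(A_Q)\sum_{i,r}\mathbb E\big[g^i_{j_i}(\alpha^i_{j_i,r});\ E_Q^{i,r}\big].$$

Fix $i$, $j$ and $r$. By (B), among the cells whose $i$-th strip is $j$, at most $3^{n-1}$ of the events $E_Q^{i,r}$ occur together. Summing over $Q$ and using (C),

$$\sum_Q\frac{C(A_Q)}{w(A_Q)}\le3^{n-1}\sum_{i=1}^n396N_i=K_n\sum_{i=1}^nN_i.$$

This proves (3), and (4) is an immediate consequence. $\square$

### 3.1 Separated scenarios and singular copulas

**Corollary 3.2.** Let $C\in\mathcal M_n$.

1. Let $0<\delta\le1$. If $Z$ is a union of axis-parallel cubes of side $\varepsilon$ whose centres are at least $\delta$ apart in the maximum norm, then
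$$C(Z)\le3nK_n\,\varepsilon/\delta.$$
2. Suppose that $C\ge\eta D$ as measures, where $\eta>0$ and $D$ is a mutually completely dependent copula. Then for every $N$ the support of $D$ is covered by at most $nK_nN/\eta$ cubes of side $1/N$. In particular it has finite one-dimensional Hausdorff measure.

The order $\varepsilon/\delta$ is attained, for $\varepsilon\le\delta$, by identical Brownian motions and cubes centred on the diagonal.

**Proof.** In part 1 we may assume that $\varepsilon<\delta/2$, since otherwise the bound exceeds $1$. Take $N=\lceil2/\delta\rceil\le3/\delta$ equal strips on each axis. Each cell meets at most one cube. Apply (4) to the intersections.

For part 2, let $V$ have law $D$, so that $V=h_i(V_i)$ almost surely for Borel maps $h_i$. For a cell $Q=\prod_iQ_i$ of the uniform grid with $D(Q)>0$, put $A_i=Q_i\cap h_i^{-1}(Q)$. Each event $\{V_i\in A_i\}$ agrees almost surely with $\{V\in Q\}$. Thus $A=\prod_iA_i$ satisfies $D(A)=w(A)>0$, and $\gamma_C(Q)\ge\eta$. By (3) there are at most $nK_nN/\eta$ such cells, and their closures cover the support. $\square$

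We now construct a set which the model misses completely. Divide a binary sequence into consecutive blocks of lengths $2,4,6,\dots$, and form a second sequence by exchanging the two halves of every block. Read the two sequences as binary expansions. The resulting points form a compact set $\Gamma\subset[0,1]^2$. Independent fair digits give a $2$-copula $S$ with $S(\Gamma)=1$.

**Theorem 3.3.**

1. Every $C\in\mathcal M_2$ satisfies $C(\Gamma)=0$.
2. For each $n\ge2$ there is a Borel set $W\subset[0,1]^n$ with $C(W)=0$ for every $C\in\mathcal M_n$, such that the copulas $D$ with $D(W)=1$ form a dense $G_\delta$ subset of the space of $n$-copulas.

**Proof.** The block of length $2\ell$ is preceded by $b=\ell(\ell-1)$ digits. The first $b+\ell$ digits of the two sequences together determine the first $b+2\ell$ digits of both. So $\Gamma$ is covered by dyadic squares of side $2^{-b-2\ell}$, each lying in a different dyadic square of side $2^{-b-\ell}$. By (4), this cover has mass at most $2K_22^{-\ell}$ under every $C\in\mathcal M_2$. Letting $\ell\to\infty$ proves part 1.

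The same bound holds for a rescaled copy of $\Gamma$ in any dyadic square, since rescaling only prefixes fixed digits. List the products of these copies with $[0,1]^{n-2}$ as $\Gamma_1,\Gamma_2,\dots$. Bivariate margins of members of $\mathcal M_n$ belong to $\mathcal M_2$. Also, slightly enlarging finitely many boxes adds uniformly little mass under all copulas. We can therefore choose relatively open sets $W_{j,s}\supset\Gamma_s$ with

$$\sup_{C\in\mathcal M_n}C(W_{j,s})\le2^{-j-s}.$$

Put $W_j=\bigcup_sW_{j,s}$ and $W=\bigcap_jW_j$. Then $W$ is null for all of $\mathcal M_n$. Each map $D\mapsto D(W_j)$ is lower semicontinuous, so $\{D:D(W)=1\}$ is a $G_\delta$ set.

For density, take any copula $D$. Redistribute its mass within each dyadic cube of side $2^{-m}$ according to a rescaled copy of the product of $S$ and Lebesgue measure on $[0,1]^{n-2}$. The result is a copula carried by $W$. It agrees with $D$ at the grid points, and so lies within $n2^{-m}$ of $D$. $\square$

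### 3.2 Random scenarios

Divide $[0,1]^n$ into $k^n$ equal cubes and mark each independently with probability $p=p(k)\in(0,1]$. Let $Z$ be the union of the marked cubes. The model may be chosen after $Z$ has been seen.

The independence copula gives $Z$ expected mass $p$. At the other extreme, if $pk\ge2\log k$, then with probability tending to one some copula gives $Z$ mass $1$. Indeed, a random $k\times k$ zero-one matrix of this density contains a permutation matrix with probability tending to one [6], and we may apply this to the cubes whose first $n-1$ indices agree. Diffusion copulas lie between these extremes.

**Theorem 3.4.** Fix $n\ge2$. With probability tending to one as $pk^n\to\infty$,

$$\frac{p^{1/n}}{32}\ \le\ \sup_{C\in\mathcal D_n}C(Z)\ =\ \max_{C\in\mathcal M_n}C(Z)\ \le\ n2^{n+3}K_n\,p^{1/n}.$$

The lower bound uses time dependent coefficients, as permitted in Definition 2.1.

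**Proof.** The equality holds because $C\mapsto C(Z)$ is affine and continuous and $\mathcal M_n$ is compact. Put $r=\lceil p^{-1/n}\rceil$. Then $1\le pr^n\le2^n$ and $k/r\to\infty$.

*Upper bound.* At level $h\ge0$, group the cubes into nested blocks with $2^hr$ cubes along each edge, truncated at the boundary. Let $H$ be the first level with a single block. Then $H\to\infty$, and for $h\le H$ the level $h$ grid has at most $2k/(2^hr)$ strips on each axis.

Let $b=2^n$ and $L=2b$. Each block of level $0$ receives the marked cubes inside it. Every block keeps as many of the cubes it receives as it can, up to $L$, and passes the rest to its parent. This is a recursion of Derrida–Retaux type [3], which we control by the usual generating function.

Let $y_h$ be the maximum of $\mathbb E[2^Y-1]$ over blocks of level $h$, where $Y$ is the number of cubes the block does not keep. For $z\ge0$ we have $2^{(z-L)^+}-1\le2^{-L}(2^z-1)$. Hence

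$$y_0\le2^{-L}(1+p)^{r^n}\le(e/4)^b\le1.$$

A block has at most $b$ children, and these are independent. If $y_h\le1$, convexity gives

$$y_{h+1}\le4^{-b}\big((1+y_h)^b-1\big)\le2^{-b}y_h\le y_h/2.$$

Thus, with probability at least $1-2^{-H}$, every marked cube is kept at some level.

The cubes kept at one level split into $L$ families, each with at most one cube in any block. Applying (4) to each family gives, simultaneously for all $C\in\mathcal M_n$,

$$C(Z)\le\sum_{h=0}^HL\,\frac{nK_n}{k}\cdot\frac{2k}{2^hr}\le\frac{4nLK_n}{r}\le n2^{n+3}K_n\,p^{1/n}.$$

*Lower bound.* Let $s_0=\lfloor k/(2r)\rfloor$. For $0\le s<s_0$, put

$$I_s=\Big[\frac{2sr}k,\frac{(2s+1)r}k\Big],\qquad I'_s=\Big[\frac{(2s+1)r}k,\frac{(2s+2)r}k\Big].$$

The blocks $I_s^n$ independently contain a marked cube with probability at least $1-e^{-1}$. With probability tending to one, at least $s_0/2$ of them do. Choose one marked cube in each such block.

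Cut the $i$-th axis at the multiples of $2r/k$ and at the lower endpoints of the $i$-th sides of the chosen cubes. Let $\xi,\xi'$ be independent and uniform on $[0,1]$. Let $J_i$ be the interval of the $i$-th partition which contains $\xi$, and set

$$V_i=\inf J_i+|J_i|\,\xi'.$$

Each $V_i$ is uniform, so the law $C$ of $V$ is a copula. Suppose that $I_s^n$ contains a chosen cube. If $\xi$ lies in the interior of $I_s'$ and $\xi'\le1/(2r)$, then $V$ lies in that cube. This event has probability $1/(2k)$. Hence

$$C(Z)\ge\frac{s_0}{4k}\ge\frac1{16r}\ge\frac{p^{1/n}}{32}.$$

It remains to show that $C$ is a limit of diffusion copulas. For each open interval $J$ of the $i$-th partition, choose a point $z_i(J)\in\Phi^{-1}(J)$. Choose a bounded Lipschitz function $v_i$ which, on each $\Phi^{-1}(J)$, is positive to the left of $z_i(J)$ and negative to its right. Start all components at $0$, drive them by the same Brownian motion $B$, and take $T=3$ and

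$$(\mu_i,\sigma_i)=\begin{cases}(0,1),&0\le t<1,\\(\lambda v_i,0),&1\le t<2,\\(0,\eta),&2\le t\le3,\end{cases}$$

with $\lambda,\eta>0$. The last stage makes the terminal distributions continuous.

Put $\xi=\Phi(B(1))$, $G=B(3)-B(2)$ and $\xi'=\Phi(G)$. As $\lambda\to\infty$, we have $X_i(3)\to z_i(J_i)+\eta G$ almost surely. Therefore

$$U_i\to\sum_J|J|\,\Phi\Big(G+\frac{z_i(J_i)-z_i(J)}\eta\Big).$$

As $\eta\to0$, this tends to $\inf J_i+|J_i|\xi'=V_i$. $\square$

### 3.3 Role of the Markov assumption

The general model of [2] lets each coefficient depend on the whole vector $X(t)$. A small part of that freedom already removes all the restrictions above.

**Proposition 3.5.** If the drifts of $X_2,\dots,X_n$ may also depend on $X_1$, then every $n$-copula is a limit of copulas at maturity $1$. This holds with time independent Lipschitz drifts, unit volatilities and independent Brownian motions.

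**Proof.** Fix a copula $D$ and a fine uniform grid. Subdivide each strip of the first axis into intervals whose lengths are the $D$-masses of the cells above it. On each interval, let $(h_2,\dots,h_n)$ equal the last $n-1$ coordinates of the centre of the corresponding cell. For uniform $\xi$, the law of $(\xi,h_2(\xi),\dots,h_n(\xi))$ gives each cell its $D$-mass. Approximating the $h_i$ in measure, we see that $D$ is a weak limit of laws of this form with Lipschitz $h_i$.

For such functions, start from $0$ and take

$$X_1=B_1,\qquad dX_i=\lambda\big(h_i(\Phi(X_1))-X_i\big)\,dt+dB_i\quad(i\ge2).$$

Solving the linear equations shows that $X_i(1)$ has a continuous distribution and tends in probability to $h_i(\Phi(X_1(1)))$ as $\lambda\to\infty$. So the laws of $(\Phi(X_1(1)),X_2(1),\dots,X_n(1))$ converge to $D$ along a suitable sequence. Since $D$ has continuous marginals, their copulas converge to $D$ as well. $\square$

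## 4 Conclusion

The assumption which reduces Crane's equation to (2) places a strong restriction on the copula. For diffusions as in Definition 2.1, the total concentration on a uniform grid with $N^n$ cells has order $N$, the least possible for any copula. Stochastic correlation and mixing do not change this order. The bound determines, up to constants, the largest mass that can be placed on a random target, and it shows that a typical copula is singular to all of these models.

Three questions remain. We have not optimized $K_n$, and we do not know its true growth with $n$. We do not know whether the lower bound in Theorem 3.4 can be reached with the time independent coefficients of [2]. Finally, (3) is only a necessary condition, and we have no full description of the closure of $\mathcal D_n$.
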